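\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ubar}{\bar{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Resale-Free Auctions with Budget Limits:\\ The Optimal Fraction of Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For agents with budget limits and additive valuations over heterogeneous items, no auction is individually rational, incentive compatible, and Pareto optimal. Pareto optimality makes two demands: everything is sold, and what is sold cannot be profitably resold. We keep the second demand exactly, and determine how much of the first can be met by individually rational and incentive compatible mechanisms that never pay the agents. For divisible items and {\em public} budgets we give a deterministic mechanism that sells at least a $1/e$ fraction of every item. If each budget is {\em private} but known up to a factor $B$, the mechanism sells at least a $1/(e+\ln B)$ fraction. Both fractions are optimal. For every larger fraction there is a setting with two agents and many items that admits no such mechanism, not even a randomized one that has the properties in expectation. The same thresholds hold for randomized mechanisms and indivisible items. For public budgets the mechanism extends to arbitrary combinatorial valuations, where it is incentive compatible in expectation and Pareto optimal up to a factor $e$.
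\end{abstract}

\section{Introduction}

When utilities are quasi-linear, the Vickrey-Clarke-Groves (VCG) mechanism sells any collection of items truthfully and efficiently. Budget limits destroy quasi-linearity, and the search for a replacement has concentrated on mechanisms that are individually rational, incentive compatible, and Pareto optimal.

For identical items this search was successful. Dobzinski et al.~\cite{DLN} give a deterministic mechanism for public budgets, and Bhattacharya et al.~\cite{BCMX} give a randomized one for private budgets. The result for public budgets extends to heterogeneous items if each agent's valuation is a single private number and the feasible allocations form a polymatroid \cite{FLSS,CHLS,GMP}.

D\"utting, Henzinger, and Starnberger \cite{DHS} show that it does not extend to agents who have a separate valuation for each item. There is no mechanism with the three properties even for two agents, two divisible items, and public budgets. Randomization does not help if the properties are required in expectation.

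This theorem does not say how much efficiency has to be given up, but the same paper suggests a way to measure it. For single-dimensional valuations it splits Pareto optimality into two conditions: all items are sold, and there is no reallocation whose winners can compensate its losers. The two conditions are of different kinds. An auctioneer is free to withhold supply, and does so whenever he sets a reserve price. It is much harder for him to stop the agents from trading once the auction is over. The second condition is trivial to meet by selling nothing, so the question is how much can be sold. {\em For additive valuations we determine the exact fraction of every item that a truthful auction can guarantee to sell while leaving no gains from resale.}

\paragraph{Model.}
We use the multi-dimensional model of \cite{DHS}. Each of $n$ agents has a private valuation for each of $m$ items, and valuations are additive. An agent's utility is his value minus his payment, and he cannot pay more than his budget. The budget of agent $i$ lies in a publicly known interval $[\ell_i,B\ell_i]$. The numbers $\ell_i>0$ are arbitrary, so $B$ measures the uncertainty about one agent and does not limit the differences between agents. Public budgets are the case $B=1$.

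We require (a) {\em individual rationality (IR)}, (b) {\em no positive transfers (NPT)}, and (c) {\em incentive compatibility (IC)} in dominant strategies. In place of {\em Pareto optimality (PO)} we require (d) {\em no resale (NR)}: no redistribution of the sold goods and of money is a Pareto improvement for the agents and the auctioneer. An outcome is {\em $\rho$-PO} if it satisfies NR and sells at least a $\rho$ fraction of every item that someone values.

Thus $1$-PO is the same as PO. A $\rho$-PO outcome is also approximately Pareto optimal in the usual sense: no outcome, even one that uses the whole supply, improves on everybody's utility by more than a factor $1/\rho$. As in \cite{DHS}, a randomized mechanism has a property {\em ex interim} if it has it in expectation, and {\em ex post} if it has it for every realization.

\paragraph{Results.}
For additive valuations the answer is
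\[
  \rho_B=\frac{1}{e+\ln B}.
\]

(a) On the {\bf positive} side, we give a {\em deterministic} mechanism for divisible items that is IR, NPT, IC, and $\rho_B$-PO for any number of agents and items (Theorem~\ref{thm:det}). It is IC with respect to valuations and budgets together. For indivisible items we obtain a randomized mechanism that has these properties ex interim, satisfies NR ex post, and is exactly PO with probability at least $\rho_B$ (Theorem~\ref{thm:rand}). For public budgets the outcome is given by a closed formula in terms of $n+1$ market equilibria.

(b) On the {\bf negative} side, for every $\rho>\rho_B$ and sufficiently many items, no {\em randomized} mechanism is IR, NPT, IC, and $\rho$-PO ex interim (Theorem~\ref{thm:lower}). Two agents suffice, one of whom has a large public budget. So the optimal fraction for public budgets is exactly $1/e$, and every factor $e$ of uncertainty about the budgets adds exactly one to its reciprocal. If budgets are private and unrestricted, then no positive fraction works for all $m$. In contrast, for a single item a randomized mechanism elicits private budgets with no loss at all \cite{BCMX}.

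(c) For {\bf arbitrary} valuations over bundles of indivisible items and {\em public} budgets, we give a randomized mechanism that is IR and IC ex interim and NPT ex post. It is PO up to a factor $e$ ex interim, and exactly PO with probability at least $1/e$ (Theorem~\ref{thm:general}). We do not claim that these two constants are optimal.

\paragraph{Related Work.}
The closest negative result is that of \cite{DHS}, which excludes $\rho=1$. It uses only two items and does not assume NPT. Ours uses many items and NPT, and excludes every $\rho>\rho_B$. Other impossibility results for exact PO concern private budgets \cite{DLN}, private interest sets \cite{FLSS}, and non-additive valuations \cite{LM,CHLS,GMP}.

Later work has avoided these impossibilities in two main ways. One is to weaken the solution concept, as Hafalir et al.~\cite{HRS} and Baisa \cite{Baisa} do for a single divisible good. The other is to replace PO by the liquid welfare objective of Dobzinski and Paes Leme \cite{DPL}, for which Lu and Xiao \cite{LX} give a truthful constant-factor approximation with several divisible items. A liquid welfare guarantee does not exclude gains from resale. We are not aware of an earlier dominant-strategy mechanism that satisfies NR and sells a constant fraction of every item for unrestricted additive valuations with budgets.

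The closest positive result is the Partial Allocation mechanism of Cole, Gkatzelis, and Goel \cite{CGG} for fair division without money. It computes a market equilibrium and obtains truthfulness by discarding part of each bundle, leaving each agent at least a $1/e$ fraction. We borrow this idea. For an agent whose public budget binds, our fraction is the same exponential of his externality as theirs. In their setting there are no payments and the agents' weights are fixed by the designer. Here the payments must be IR, must exhaust the budget whenever NR requires it, and must elicit the budget itself. For their objective, Cole et al.\ prove an upper bound of $1/2$, whereas our two bounds coincide.

The market we use is the quasi-linear Fisher market \cite{CYZ}, whose equilibria are the first-price pacing equilibria of Conitzer et al.~\cite{FPPE}. We also use two standard facts. IC corresponds to convexity of the utility function \cite{Rochet}, and an agent with a budget best responds to a quasi-linear menu by scaling down his valuation (see, e.g., \cite{SPPE}).

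\paragraph{Overview.}
Table~\ref{tab:summary} shows for which $\rho$ there is an IR, NPT, IC, and $\rho$-PO mechanism for all $n$, $m$, and $\ell_1,\dots,\ell_n$. Circled entries are proved here. For randomized mechanisms the properties are meant ex interim.

\begin{table}[ht]
\centering\small
\caption{Existence of Mechanisms for Additive Valuations}
\label{tab:summary}
\medskip
\begin{tabular}{llcccc}
\hline
 & budgets & threshold $\rho^*$ & $0<\rho\le\rho^*$ & $\rho^*<\rho<1$ & $\rho=1$\\
\hline
det., divisible & public & $1/e$ & $\oplus$ & $\ominus$ & $-$ \cite{DHS}\\
 & private, factor $B$ & $1/(e+\ln B)$ & $\oplus$ & $\ominus$ & $-$ \cite{DHS}\\
\hline
rand., divisible & public & $1/e$ & $\oplus$ & $\ominus$ & $-$ \cite{DHS}\\
or indivisible & private, factor $B$ & $1/(e+\ln B)$ & $\oplus$ & $\ominus$ & $-$ \cite{DHS}\\
 & private, unrestricted & $0$ & & $\ominus$ & $-$ \cite{DHS}\\
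\hline
\end{tabular}
\end{table}

\paragraph{Techniques.}
The proofs rest on four ideas.

(a) The mechanism allocates a $\rho_B$ fraction of the supply in a market equilibrium and uses the remainder to pay {\em bonuses in kind}. We design the bonuses as a menu that does not depend on the agent's report. Faced with this menu, an agent whose budget binds chooses to pay exactly his market expenditure.

(b) To preserve NR, a bonus may contain only items that the agent wins in the market. An exchange argument shows that the bundles of which the bonus is composed can all be chosen {\em inside} his equilibrium bundle.

(c) For the impossibility result we show that the IC constraints of an agent with a large budget limit the set of items that his opponent can receive. Weak monotonicity turns this limit into a differential inequality for the opponent's utility. Its solution grows exponentially while the lowest budget suffices, which gives the term $e$. The higher budgets contribute the term $\ln B$.

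(d) A mechanism may be discontinuous and may treat the items asymmetrically. We handle both by applying Ramsey's theorem repeatedly, each time fixing the prices of the items at which a jump occurs.

\section{Problem Statement}

Let $N$ be a set of $n\ge2$ agents and $M=\{1,\dots,m\}$ a set of items. An allocation $x$ gives each agent $i$ a bundle $x_i\in[0,1]^m$, subject to $\sum_i x_{i,j}\le1$ for all $j$. For indivisible items $x_i\in\{0,1\}^m$. Inequalities between vectors are coordinatewise. An outcome $(x,p)$ consists of an allocation and payments $p\in\reals^n$.

The type of agent $i$ consists of a valuation $v_i\in\reals^m_{\ge0}$ and a budget $b_i\in[\ell_i,B\ell_i]$, where $\ell_i>0$ and $B\ge1$ are public. His utility is $u_i=v_i\cdot x_i-p_i$ if $p_i\le b_i$, and $-\infty$ otherwise. The auctioneer's utility is $\sum_i p_i$. An outcome {\em dominates} another if it is at least as good for every agent and for the auctioneer, and strictly better for one of them. As in \cite{DHS}, individual payments in a dominating outcome may be negative.

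A mechanism maps reported types to outcomes. We consider the following properties. All but IC are properties of outcomes, and a mechanism has them if each of its outcomes has them for the reported types.

(a) {\em IR}: All agents and the auctioneer have non-negative utility.
(b) {\em NPT}: $p_i\ge0$ for all $i$.
(c) {\em IC}: For all reports of the others, no agent gains by reporting a type other than his own.
(d) {\em PO}: No outcome dominates $(x,p)$.
(e) {\em NR}: No outcome $(x',p')$ with $\sum_i x'_i\le\sum_i x_i$ dominates $(x,p)$.
(f) {\em $\rho$-PO}, for $0<\rho\le1$: NR holds, and $\sum_i x_{i,j}\ge\rho$ for every item $j$ with $\max_i v_{i,j}>0$.

An outcome is {\em PO up to a factor $\alpha$} if no outcome gives every agent and the auctioneer at least $\alpha$ times their utility, and one of them strictly more.

A randomized mechanism is IR or IC ex interim if the condition holds for expected utilities. In particular, IR ex interim implies that a reported budget is exceeded with probability zero. The mechanism is NPT or $\rho$-PO ex interim if its expected outcome, viewed as an outcome for divisible items, has this property. Expectations are over the coins of the mechanism only. There is no prior on types.

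\begin{proposition}\label{prop:basic}
Let $(x,p)$ be an outcome for divisible items with $p\le b$.

(a) It is PO if and only if it is $1$-PO.

(b) If it is $\rho$-PO, then it is PO up to a factor $1/\rho$.

(c) It satisfies NR if there are $\lambda_1,\dots,\lambda_n\in(0,1]$ such that $x_{i,j}>0$ implies $\lambda_iv_{i,j}=\max_k\lambda_kv_{k,j}$, and $\lambda_i<1$ implies $p_i=b_i$.
\end{proposition}

The proofs of this proposition and of all lemmas are in the appendix.

\section{Additive Valuations: Mechanisms}\label{sec:mech}

In this section $\rho=\rho_B$. We first describe the market on which the mechanism is based. We then give the deterministic mechanism for divisible items, and finally round it for indivisible items.

\paragraph{Market Equilibrium and Externalities.}
Given the reports, let $\kappa_i=b_i/\rho$ and
\[
G_i(u)=\begin{cases}u&\text{if }u\le\kappa_i,\\ \kappa_i+\kappa_i\ln(u/\kappa_i)&\text{if }u\ge\kappa_i.\end{cases}
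\]
This function is increasing, concave, and continuously differentiable. Let $x^*$ maximize $\sum_iG_i(v_i\cdot x_i)$ over the allocations that assign every item completely, with ties broken by any fixed rule. Put
\[
\lambda_i=G_i'(v_i\cdot x_i^*)\in(0,1],\qquad \pi_j=\max_k\lambda_kv_{k,j},\qquad S_i=\lambda_iv_i\cdot x^*_i .
\]
The first-order conditions and the formula for $G_i'$ give
\begin{equation}\label{eq:market}
x^*_{i,j}>0\ \Rightarrow\ \lambda_iv_{i,j}=\pi_j,\qquad S_i\le\kappa_i,\qquad \lambda_i<1\ \Rightarrow\ S_i=\kappa_i .
\end{equation}
In words, $\rho x^*$ and the prices $\pi$ form a competitive equilibrium for the budgets $b$ and a supply of $\rho$ of each item. In this equilibrium agent $i$ spends $\rho S_i$.

Fix an agent $i$. For a bundle $z\in[0,1]^m$ let $W(z)$ be the maximum of $\sum_{k\ne i}G_k(v_k\cdot x_k)$ when the other agents share $\mathbf 1-z$. Define the externality $C$ and its conjugate $\Psi$ by
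\[
C(z)=W(0)-W(z),\qquad \Psi(w')=\max_{z\in[0,1]^m}\bigl(w'\cdot z-C(z)\bigr)\quad\text{for }w'\in\reals^m_{\ge0}.
\]
The function $C$ is continuous, convex, and non-negative, and $C(0)=0$. Neither $C$ nor $\Psi$ depends on the report of agent $i$. We write $w=\lambda_iv_i$, $S=S_i$, and $Y=Y_i=\Psi(w)$.

The next lemma says that every value below $S$ can be obtained at minimum externality by a part of the equilibrium bundle.

\begin{lemma}\label{lem:inside}
We have $Y=S-C(x^*_i)$, and hence $0\le Y\le S$. For every bundle $z$ with $w\cdot z\le S$ there is a bundle $z'\le x^*_i$ with $w\cdot z'=w\cdot z$ and $C(z')\le C(z)$.
\end{lemma}

\paragraph{Deterministic Mechanisms for Divisible Items.}
To see where the bonuses come from, suppose that we charge an agent with valuation $w$ the VCG price $C(x_i^*)=S-Y$. For NR he may have to pay $S$, so we must collect a further $Y$. For each $\tau>0$, offer him any bundle $z$ scaled by $d\tau/(C(z)+\tau)$, at the price $d\tau$. He accepts exactly the offers with $\tau\le Y$, and so he pays the missing amount. These offers may use an unbounded quantity of goods near $\tau=0$. But there they can be damped, because an agent who spends less than the lowest possible budget need not pay $S$.

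Accordingly, let $a=\ell_i/\rho$, so that $a\le\kappa_i\le Ba$, and let
\[
H(u)=\begin{cases}a\,e^{u/a-1}&\text{if }u\le a,\\ u&\text{if }u\ge a,\end{cases}
\qquad\qquad
\Phi_\tau(w')=\max_{z\in[0,1]^m}\frac{H(w'\cdot z)}{H(C(z)+\tau)} .
\]
The function $H$ is positive, strictly increasing, convex, and differentiable. It satisfies $H'\le1$ and $(\ln H)'(u)=1/\max(a,u)$.

\begin{lemma}\label{lem:choice}
For $0\le\tau\le Y$ the maximum defining $\Phi_\tau(w)$ is attained by a bundle $z_\tau\le x^*_i$ that depends measurably on $\tau$, such that $z_\tau=x^*_i$ if $S\le a$, and $w\cdot z_\tau\ge a$ if $S\ge a$.
\end{lemma}

The mechanism gives agent $i$ the bundle $x_i=\rho X$ and charges him $p_i=\rho P$, where
\begin{equation}\label{eq:mech}
X=x_i^*+\int_0^{Y}\frac{H'(w\cdot z_\tau)}{H(C(z_\tau)+\tau)}\,z_\tau\,d\tau,
\qquad
P=\begin{cases}a-(a-S)\,e^{Y/a}&\text{if }S\le a,\\ S&\text{if }S\ge a.\end{cases}
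\end{equation}
If $S\le a$, then the integrand is $a^{-1}e^{(Y-\tau)/a}x_i^*$, and so $X=e^{Y/a}x^*_i$. For public budgets this is always the case, and the mechanism is simply
\begin{equation}\label{eq:public}
x_i=e^{Y_i/(eb_i)-1}\,x^*_i,\qquad p_i=b_i-\Bigl(b_i-\frac{S_i}{e}\Bigr)e^{Y_i/(eb_i)} .
\end{equation}
Evaluating \eqref{eq:public} takes one market equilibrium with all agents and one without each agent. These can be computed in polynomial time \cite{CYZ,FPPE}. We make no claim about the running time for $B>1$.

\begin{theorem}\label{thm:det}
For additive valuations, divisible items, and private budgets $b_i\in[\ell_i,B\ell_i]$, the deterministic mechanism \eqref{eq:mech} is IR, NPT, IC, and $\rho_B$-PO. Moreover, $\rho_Bx^*_i\le x_i\le x^*_i$ and $p_i\le\rho_BS_i$ for every agent $i$.
\end{theorem}

\begin{proof}
We begin with the allocation. We have $z_\tau\le x_i^*$, $H'\le1$, $C\ge0$, and $Y\le S\le Ba$. Therefore
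\[
x^*_i\ \le\ X\ \le\ \Bigl(1+\int_0^{Ba}\frac{d\tau}{H(\tau)}\Bigr)x^*_i=\bigl(1+(e-1)+\ln B\bigr)x_i^*=\frac{x^*_i}{\rho}.
\]
So $\rho x_i^*\le x_i\le x_i^*$. The allocation is feasible and sells at least $\rho$ of every item.

Next we show that $0\le P\le S$. This is clear for $S\ge a$. For $S<a$ it follows from $0\le Y\le S$ and $(1-S/a)e^{S/a}\le1$. Hence $0\le p_i\le\rho S\le b_i$, which gives NPT. By \eqref{eq:market} and $\kappa_i\ge a$,
\begin{equation}\label{eq:slack}
\lambda_i<1\ \Rightarrow\ P=\kappa_i,\text{ that is, }p_i=b_i .
\end{equation}
Since $x_i\le x^*_i$, Proposition~\ref{prop:basic}(c) shows that NR holds. So the outcome is $\rho$-PO.

For IR and IC, fix the reports of the other agents and define
\[
\Gamma(w')=\Psi(w')+\int_0^\infty\max\{\Phi_\tau(w')-1,\,0\}\,d\tau\ \ge0 .
\]
This function does not depend on the report of agent $i$, because $a$ is public. As $H$ is strictly increasing, $\Phi_\tau(w')\ge1$ holds if and only if $\tau\le\Psi(w')$. Thus $\Gamma$ is finite, and $\Gamma(w)=\int_0^Y\Phi_\tau(w)\,d\tau$. We claim that
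\begin{equation}\label{eq:menu}
\Gamma(w')\ge w'\cdot X-P\quad\text{for all }w',\text{ with equality for }w'=w .
\end{equation}
Consider first the equality. If $S\ge a$, then $u=w\cdot z_\tau\ge a$ satisfies $uH'(u)=H(u)$, and so $w\cdot X=S+\Gamma(w)$. If $S<a$, then $\Phi_\tau(w)=e^{(Y-\tau)/a}$, so that $\Gamma(w)=a(e^{Y/a}-1)$ and $w\cdot X=Se^{Y/a}$. In both cases $w\cdot X-\Gamma(w)=P$. For arbitrary $w'$ we have
\[
\Gamma(w')\ \ge\ w'\cdot x_i^*-C(x_i^*)+\int_0^Y\Bigl(\frac{H(w'\cdot z_\tau)}{H(C(z_\tau)+\tau)}-1\Bigr)d\tau\ \ge\ \Gamma(w)+(w'-w)\cdot X .
\]
The second step bounds the convex function $H$ from below by its tangent at $w\cdot z_\tau$. This proves \eqref{eq:menu}.

Now let $\lambda_i,w,X,P$ belong to the truthful report $(v_i,b_i)$, and let $X',P'$ belong to any other report of a valuation and a budget. If $P'>\kappa_i=b_i/\rho$, the other report has utility $-\infty$. Otherwise we apply \eqref{eq:menu} to both reports and use \eqref{eq:slack}:
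\[
\lambda_i(v_i\cdot X-P)=\Gamma(w)+(1-\lambda_i)\kappa_i\ \ge\ w\cdot X'-P'+(1-\lambda_i)P'=\lambda_i(v_i\cdot X'-P').
\]
Since $\lambda_i>0$, this proves IC. The first equality also shows that the truthful utility is non-negative. Together with NPT this proves IR.
\end{proof}

\paragraph{Randomized Mechanisms for Indivisible Items.}
The condition in Proposition~\ref{prop:basic}(c) involves only the payments and the support of the allocation. It therefore survives rounding.

\begin{theorem}\label{thm:rand}
For additive valuations, indivisible items, and private budgets $b_i\in[\ell_i,B\ell_i]$, there is a randomized mechanism that is IR, IC, and $\rho_B$-PO ex interim, and NPT and NR ex post. Its outcome is PO with probability at least $\rho_B$.
\end{theorem}

\begin{proof}
Compute $(x,p)$ as in Theorem~\ref{thm:det}, charge $p$, and draw one number $\zeta$ uniformly from $[0,1]$. Sell item $j$ if $\zeta\le\sum_kx_{k,j}$, and in that case give it to agent $i$ with probability $x_{i,j}/\sum_kx_{k,j}$. The expected outcome is $(x,p)$ and the payments are deterministic. This gives NPT and the ex interim properties. Every realization satisfies the condition of Proposition~\ref{prop:basic}(c). If $\zeta\le\rho_B$, then all items are sold, and the outcome is PO by Proposition~\ref{prop:basic}(a).
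\end{proof}

\section{Additive Valuations: Impossibility}\label{sec:lower}

In this section we show that $\rho_B$ cannot be improved. There are two agents. Agent~1 has a valuation $v$ and a budget $b\in[1,B]$. Agent~2 has a valuation $q\in(0,1)^m$ and budget $m$. We fix a randomized mechanism that is IR, NPT, IC, and $\rho$-PO ex interim, and work only with its expected outcomes. By IR, the expected payment of agent~2 is less than his budget. We therefore think of $q$ as a vector of prices.

The idea is as follows. Let all prices be tiny. Agent~1 has total value $R$ for a set $A$ of items, and he values many other items slightly above their prices. Then NR forces him to pay $b$. We will see that, as long as he receives any of the other items, the items of which he receives a share are worth at most about $b/\rho$ in total. On average he receives a larger fraction of the items in $A$ than of the others, and this fraction is the derivative of his utility $U$ in $R$. So $U'\ge\rho(U+b)/b$. By the time he stops receiving the other items, this inequality has driven the fraction up to $e\rho$. Raising the budget by $db$ raises his payment by $db$. He reveals the higher budget only if the fraction grows by another $\rho\,db/b$. A fraction cannot exceed one, so $\rho(e+\ln B)\le1$. The rest of the section makes this precise.

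\paragraph{Partial Characterization of NR and IC.}
For an input $(v,b,q)$ let $x$ and $p$ be the expected bundle and payment of agent~1, and let $y$ be the expected bundle of agent~2. Then $x_j+y_j\ge\rho$ for all $j$. Write $U_{b,q}(v)$ and $V_{v,b}(q)$ for the truthful utilities of the two agents. By IC these are convex and non-decreasing functions, with subgradients $x$ and $y$ respectively. Moreover, $U_{b,q}(v)$ is non-decreasing in $b$, because agent~1 can always report a lower budget.

\begin{lemma}\label{lem:local}
Let $r_j=v_j/q_j$.
(a) If $x_j>0$, then $r_j\ge1$.
(b) If $x_j>0$ and $y_k>0$, then $r_j\ge r_k$.
(c) If $y_k>0$ and $r_k>1$, then $p=b$.
(d) We have $U_{b,q}(q)=0$ and $q\cdot x\le p\le b$.
\end{lemma}

For $A\subseteq M$ let $q_A$ be the vector that equals $q$ on $A$ and is zero elsewhere, and let $q(A)=\sum_{j\in A}q_j$. By convexity the limit
\[
Z_b(q,A)=\lim_{\epsilon\downarrow0}\frac{U_{b,q}(q+\epsilon q_A)}{\epsilon}
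\]
exists. It is the amount that agent~1 spends on $A$ when he values these items just above their prices.

\begin{lemma}\label{lem:spend}
(a) We have $Z_b(q,\emptyset)=0$, $Z_b(q,A\cup\{j\})\le Z_b(q,A)+q_j$, and $Z_b(q,A)\le b$. Also, $Z_b(q,A)$ is non-decreasing in $b$.

(b) Let $\epsilon_\nu\downarrow0$ and $v^\nu=q+\epsilon_\nu q_A+o(\epsilon_\nu)$. Then the bundles $x^\nu$ for the inputs $(v^\nu,b,q)$ satisfy $q_A\cdot x^\nu\to Z_b(q,A)$.
\end{lemma}

The next lemma is the only place where we use the incentives of agent~2. If he receives nothing of $A$ at prices $\hat q$, then lowering his valuations on $A$ generically leaves his bundle unchanged. So agent~1 gains access to no further items, although $A$ has become cheap. Call $q$ {\em regular for $b$} if $V_{v,b}$ is differentiable at $q$ for every rational vector $v$.

\begin{lemma}\label{lem:transfer}
Let $q$ be regular for $b$. Let $A\subseteq I\subseteq M$ satisfy $\rho\,q(I\setminus A)>b$, and fix an ordering of $I\setminus A$. Let $\hat q\in(0,1)^m$ satisfy $\hat q\ge q$ and agree with $q$ outside $A$. Suppose that $Z=Z_b(\hat q,A)<b$. Then $Z\ge\rho\,\hat q(A)$, and there is a bundle $\bar x\in[0,1]^m$ with the following properties.

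(a) $U_{b,q}(v)\ge v\cdot\bar x-b$ for all $v$, with equality for $v=\hat q$.

(b) $\bar x$ vanishes outside $I$. It also vanishes on every $k\in I\setminus A$ whose predecessors in $I\setminus A$ have total price more than $(b-Z)/\rho$ under $q$.
\end{lemma}

\paragraph{A Homogeneous Family of Inputs.}
Fix $0<\delta<1/8$. We use the parameters
\[
t_0=\Bigl\lceil\frac{B}{\rho\delta}\Bigr\rceil,\qquad \eta=\frac{\delta}{t_0},\qquad \cS=\{\eta,2\eta,\dots,t_0\eta\},
\]
an integer $L$ with $\rho\eta(L-t_0)>B$, and a finite set $\cB\subseteq[1,B]$ of budgets that contains $1$ and $B$ and has gaps of at most $\delta$. None of these depends on $m$ or on the mechanism.

A convex function is differentiable almost everywhere \cite[Theorem~25.5]{Rockafellar}, and there are only countably many functions $V_{v,b}$ with $v$ rational and $b\in\cB$. So we can fix $\omega\in(1,1+\delta)^m$ such that, for every $\sigma\in\cS^m$, the vector $(\sigma_j\omega_j)_{j\in M}$ is regular for every $b\in\cB$. We call these vectors {\em grid vectors}. Their entries are at most $2\delta$.

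A {\em pool} of a grid vector $q$ is a set $I$ of items with $q_j=\eta\omega_j$ for all $j\in I$. For $A\subseteq I$ and $s\in\cS$, let $q^{A,s}$ be obtained from $q$ by raising the entry of each $j\in A$ to $s\omega_j$. Put
\[
z_b(A,s)=Z_b(q^{A,s},A).
\]
We have no continuity of $z_b(A,s)$ in $s$ and no symmetry in $A$. The following lemma provides a substitute for both.

\begin{lemma}\label{lem:ramsey}
If $m$ is sufficiently large in terms of $\rho$, $B$, and $\delta$, then there are a grid vector $q$, a pool $I$ of $L$ items, an integer $1\le t\le t_0$, and $s^*\in\cS$ such that the following hold, where $A$ ranges over the $t$-element subsets of $I$.

(a) For each $(s,b)\in\cS\times\cB$, the equality $z_b(A,s)=b$ holds for all $A$ or for none.

(b) $z_B(A,s)<B$ for all $A$ and all $s\le s^*$.

(c) $z_B(A,s^*)\ge B-2\delta$ for all $A$.
\end{lemma}

Fix such $q$, $I$, $t$, and $s^*$. From now on we describe $s\in\cS$ by the total $R=ts$. These totals are the multiples of $\Delta=t\eta\le\delta$ up to $t\delta$, and we put $R^*=ts^*$. For $b\in\cB$ call the pair $(R,b)$ {\em slack} if $z_b(A,s)<b$ for all $A$. Call it {\em critical} if $b-2\delta\le z_b(A,s)<b$ for all $A$. By Lemma~\ref{lem:ramsey}, $(R^*,B)$ is critical.

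We now keep the valuation of agent~2 fixed at $q$ and use $q^{A,s}$ as the valuation of agent~1. Let $\Ubar_b(R)$ be the average of $U_{b,q}(q^{A,s})$ over all $A$. It is non-negative and non-decreasing in $b$.

\begin{lemma}\label{lem:average}
(a) If $(R,b)$ is slack, then $R<b/\rho$. If it is critical, then $R\ge3/8$, and hence $R\ge2\Delta$.

(b) If $R\le R^*$, $c\in\cB$, and $(R,c)$ is not slack, then $(R,b)$ is critical for some $b>c$.

(c) For every slack pair $(R,b)$ with $R\ge2\Delta$ there is a number $f\in[0,1+\delta]$ such that
\begin{gather}
\Ubar_b(R')\ge\Ubar_b(R)+f\,(R'-R)\quad\text{for all totals }R',\label{eq:tangent}\\
fR\ \le\ \Ubar_b(R)+b\ \le\ f\,(b/\rho+\delta).\label{eq:cap}
\end{gather}
If the pair is critical, then in addition
\begin{equation}\label{eq:critical}
\Ubar_b(R)+b\le fR+6\delta/\rho .
\end{equation}
\end{lemma}

\paragraph{Randomized Mechanisms for Divisible and Indivisible Items.}
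We now follow the fraction $f$, first as $R$ grows and then as $b$ grows.

\begin{theorem}\label{thm:lower}
Let $B\ge1$ and $\rho>1/(e+\ln B)$, and let $m$ be sufficiently large. For two agents with additive valuations, $m$ divisible or indivisible items, $\ell_1=1$, and $\ell_2=m$, no randomized mechanism is IR, NPT, IC, and $\rho$-PO ex interim. This holds even if the budget $b_2=m$ is public and agent~1 cannot overstate his budget.
\end{theorem}

\begin{proof}
Suppose that there is such a mechanism, and carry out the construction above. The constants in $O(\cdot)$ depend only on $\rho$ and $B$. We choose critical pairs $(R_k,\beta_k)$ for $k=1,2,\dots$, and write $f_k$ for the number that Lemma~\ref{lem:average}(c) assigns to the $k$th pair. With $f_0=e\rho$ and $\beta_0=1$, we will ensure for each $k\ge0$ that
\begin{equation}\label{eq:step}
R_{k+1}\le(1+3\sqrt\delta)\,\frac{\beta_k}{\rho}\qquad\text{and}\qquad f_{k+1}\ge f_k+\frac{\beta_{k+1}-\beta_k}{R_{k+1}}-O(\delta).
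\end{equation}

{\em The lowest budget.}
Let $(R_1,\beta_1)$ be a critical pair with $R_1$ as small as possible. Then $2\Delta\le R_1\le R^*$. By Lemma~\ref{lem:average}(b), the pair $(R,1)$ is slack for every $R<R_1$. In particular $R_1-\Delta<1/\rho$, which gives the first part of \eqref{eq:step} for $k=0$.

Put $h(R)=\Ubar_1(R)+1$ and $K=1/\rho+2\delta$. For $2\Delta\le R<R_1$, inequalities \eqref{eq:tangent} and \eqref{eq:cap} give
\[
h(R+\Delta)\ \ge\ h(R)\Bigl(1+\frac{\Delta}{1/\rho+\delta}\Bigr)\ \ge\ h(R)\,e^{\Delta/K},
\]
where we used $\ln(1+u)\ge u/(1+u)$. Since $h(2\Delta)\ge1$ and $e^u\ge eu$, we obtain
\[
h(R_1)\ \ge\ e^{(R_1-2\delta)/K}\ \ge\ e^{-2\delta/K}\,\frac{eR_1}{K}\ \ge\ \bigl(e\rho-O(\delta)\bigr)R_1 .
\]
By \eqref{eq:critical} and monotonicity in the budget,
\[
f_1R_1\ \ge\ \Ubar_{\beta_1}(R_1)+\beta_1-O(\delta)\ \ge\ h(R_1)+\beta_1-1-O(\delta).
\]
Dividing by $R_1\ge3/8$ gives the second part of \eqref{eq:step} for $k=0$.

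{\em The higher budgets.}
Let $k\ge1$ and $\beta_k<B$. Let $c$ be the smallest element of $\cB$ with $c\ge\min(\beta_k+\sqrt\delta,B)$. If $R^*<c/\rho$, we take $(R_{k+1},\beta_{k+1})=(R^*,B)$. Otherwise let $R_{k+1}\le R^*$ be the smallest total that is at least $c/\rho$. By Lemma~\ref{lem:average}(a) the pair $(R_{k+1},c)$ is not slack. So by Lemma~\ref{lem:average}(b) there is a critical pair $(R_{k+1},\beta_{k+1})$ with $\beta_{k+1}>c$.

In both cases $\beta_{k+1}\ge c$ and $R_{k+1}\le c/\rho+\delta\le(1+3\sqrt\delta)\beta_k/\rho$. Inequalities \eqref{eq:tangent} and \eqref{eq:cap} for the $k$th pair show that $\Ubar_{\beta_k}(R_{k+1})\ge f_kR_{k+1}-\beta_k$. Together with \eqref{eq:critical} for the new pair and monotonicity in the budget, this gives
\[
f_{k+1}R_{k+1}\ \ge\ \Ubar_{\beta_k}(R_{k+1})+\beta_{k+1}-O(\delta)\ \ge\ f_kR_{k+1}+\beta_{k+1}-\beta_k-O(\delta).
\]
Dividing by $R_{k+1}\ge3/8$ proves \eqref{eq:step}.

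{\em Summation.}
The sequence reaches $\beta_k=B$ after at most $B/\sqrt\delta+2$ steps. By \eqref{eq:step} and $u-1\ge\ln u$, each step satisfies
\[
f_{k+1}\ \ge\ f_k+\frac{\rho}{1+3\sqrt\delta}\,\ln\frac{\beta_{k+1}}{\beta_k}-O(\delta).
\]
The last $f_k$ is at most $1+\delta$. Summing over the steps yields $1\ge\rho(e+\ln B)-O(\sqrt\delta)$. This is false if $\delta$ is small enough in terms of $\rho$ and $B$. For this $\delta$, the bound on $m$ in Lemma~\ref{lem:ramsey} depends only on $\rho$ and $B$.
\end{proof}

A mechanism for unrestricted private budgets is a mechanism for every $B$. So for such budgets no $\rho>0$ can be guaranteed for all $m$.

\section{Arbitrary Valuations}

For public budgets the bonus in \eqref{eq:public} is a multiple of the equilibrium bundle. The exchange argument behind Lemma~\ref{lem:inside} is then not needed, and neither is additivity. In this section the items are indivisible, and a valuation is any function $v_i:2^M\to\reals_{\ge0}$ with $v_i(\emptyset)=0$.

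\begin{theorem}\label{thm:general}
For arbitrary valuations, indivisible items, and public budgets, there is a randomized mechanism that is IR and IC ex interim and NPT ex post, and whose outcome is PO with probability at least $1/e$. No lottery over outcomes gives every agent and the auctioneer at least $e$ times their expected utility, and one of them strictly more.
\end{theorem}

\begin{proof}
For a lottery $\mu$ over allocations let $v_i(\mu)$ be the expected value of agent $i$. Let $\kappa_i=eb_i$, and let $\mu^*$ maximize $\sum_iG_i(v_i(\mu))$. Put $\lambda_i=G_i'(v_i(\mu^*))$ and $S_i=\lambda_iv_i(\mu^*)$. As before $S_i\le\kappa_i$, with equality if $\lambda_i<1$. By the first-order conditions, every allocation in the support of $\mu^*$ maximizes $\sum_i\lambda_iv_i$, and the maximum is $\sum_iS_i$.

For agent $i$, let $C(\mu)\ge0$ be the amount by which $\sum_{k\ne i}G_k(v_k(\mu))$ falls short of its maximum, and let $\Psi(w')=\max_\mu(w'(\mu)-C(\mu))$. For $w=\lambda_iv_i$ this concave problem has the same first-order conditions at $\mu^*$. So $Y_i=\Psi(w)=S_i-C(\mu^*)$, and $0\le Y_i\le S_i$. Put $f_i=e^{Y_i/\kappa_i-1}\in[1/e,1]$.

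The mechanism draws an allocation from $\mu^*$ and, independently, one number $\zeta$ uniformly from $[0,1]$. Agent $i$ receives his bundle if $\zeta\le f_i$, and nothing otherwise. He always pays the amount $p_i$ in \eqref{eq:public}. As in Theorem~\ref{thm:det} we have $0\le p_i\le b_i$, and $p_i=b_i$ if $\lambda_i<1$.

Let $\Gamma(w')=\kappa_i(e^{\Psi(w')/\kappa_i}-1)\ge0$. Since $\Psi(w')\ge Y_i+w'(\mu^*)-S_i$, convexity of the exponential gives
\[
\Gamma(w')\ \ge\ \Gamma(w)+e^{Y_i/\kappa_i}\bigl(w'(\mu^*)-S_i\bigr)=e\,\bigl(f_i\,w'(\mu^*)-p_i\bigr),
\]
with equality for $w'=w$. This is \eqref{eq:menu}, and IC and IR follow as in the last paragraph of the proof of Theorem~\ref{thm:det}.

Finally, every lottery over outcomes that respects the budgets has expected utilities $u_i'$ and expected payments $p_i'$ with
\[
\sum_i\lambda_iu'_i+\sum_ip'_i\ \le\ \sum_iS_i+\sum_i(1-\lambda_i)b_i .
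\]
If $\zeta\le1/e$, the outcome of the mechanism attains this bound, and so it is PO. In expectation the mechanism attains $\sum_if_iS_i+\sum_i(1-\lambda_i)b_i$, which is at least $1/e$ times the bound. As all weights are positive, the last claim follows.
\end{proof}

\section{Conclusion and Future Work}

For additive valuations we have determined how much supply an IR, NPT, and IC auction must withhold in order to rule out resale. (a) With public budgets it can guarantee to sell $1/e$ of every item and no more. (b) With budgets known up to a factor $B$ the fraction is $1/(e+\ln B)$. For divisible items both fractions are attained deterministically, and randomization does not improve them ex interim.

Several questions remain. Our impossibility result needs a very large number of items, and the optimal fraction for fixed $m$ is open. It also requires NR exactly and ex interim, so better constants may be possible if NR is required only approximately or only ex post. Finally, our mechanism may withhold supply even on inputs where no budget binds. It would be interesting to combine the optimal worst-case fraction with a larger fraction on such inputs.

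\appendix

\section{Proof of Proposition~\ref{prop:basic}}

Items that nobody values can be removed from any allocation without changing utilities, so we ignore them.

(a) PO implies NR. It also implies that every item is sold completely, since a remainder could be given for free to an agent who values it. Conversely, if every item is sold completely, then the restriction $\sum_ix'_i\le\sum_ix_i$ in NR is vacuous.

(b) Suppose that $(x',p')$ gives everybody at least $1/\rho$ times their utility, and somebody strictly more. Then $p'\le b$, and so $\rho p'\le b$. The outcome $(\rho x',\rho p')$ uses at most $\rho$ of every item and dominates $(x,p)$. This contradicts NR.

(c) Let $\pi_j=\max_k\lambda_kv_{k,j}$. Every outcome $(x',p')$ with $\sum_ix'_i\le\sum_ix_i$ and $p'\le b$ satisfies
\[
\sum_i\lambda_iu'_i+\sum_ip'_i=\sum_i\lambda_iv_i\cdot x'_i+\sum_i(1-\lambda_i)p'_i\ \le\ \pi\cdot\sum_ix_i+\sum_i(1-\lambda_i)b_i .
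\]
The outcome $(x,p)$ attains this bound. A dominating outcome would exceed it, because all $\lambda_i$ are positive. \qed

\section{Proof of Lemma~\ref{lem:inside}}

For $0<\theta\le1$ consider the concave program $Q(\theta)$, which maximizes $\theta w\cdot x_i+\sum_{k\ne i}G_k(v_k\cdot x_k)$ over the allocations that assign every item completely. In any solution, the bundle of agent $i$ attains $\Psi(\theta w)$. By \eqref{eq:market}, $x^*$ satisfies the first-order conditions of $Q(1)$. So $Y=S-C(x^*_i)\le S$, and $Y\ge0$ because $C(0)=0$.

We divide the rest of the proof into two parts. In (a) we show that for every $\theta\in[0,1]$ the maximum $\Psi(\theta w)$ is attained by a bundle $z\le x_i^*$. In (b) we deduce the lemma.

(a) For $\theta=0$ take $z=0$, and for $\theta=1$ take $z=x_i^*$. For $0<\theta<1$ let $x'$ be a solution of $Q(\theta)$ at minimum $\ell_1$-distance from $x^*$. It agrees with $x^*$ on the items that nobody values, and we ignore these items. Put $\lambda_i'=\theta\lambda_i$, $\lambda'_k=G'_k(v_k\cdot x'_k)$ for $k\ne i$, and $\pi'_j=\max_k\lambda'_kv_{k,j}$. By the first-order conditions, $x'_{k,j}>0$ implies $\lambda'_kv_{k,j}=\pi'_j$.

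Form a directed bipartite graph on the agents and items. It has an edge $j\to k$ if $x'_{k,j}>x^*_{k,j}$, and an edge $k\to j$ if $x'_{k,j}<x^*_{k,j}$. Label agent $k$ by $g(k)=\lambda'_k/\lambda_k$ and item $j$ by $g(j)=\pi'_j/\pi_j$. Labels do not decrease along edges. Indeed, for an edge $j\to k$ we have $\pi'_j=\lambda'_kv_{k,j}\le g(k)\pi_j$. For an edge $k\to j$ we have $\pi_j'\ge\lambda'_kv_{k,j}=g(k)\pi_j$.

Suppose that $i$ has an incoming edge, and consider the nodes from which $i$ can be reached. Each such item has an outgoing edge. It therefore has an incoming edge too, because both allocations assign it completely. Each such agent $k\ne i$ has $g(k)\le\theta<1$. Since $G_k'$ is non-increasing, this implies $v_k\cdot x'_k>v_k\cdot x^*_k$, and so $k$ has an incoming edge. Walking backwards from $i$, we thus find a simple directed cycle.

The label is constant on this cycle. Hence $\lambda_kv_{k,j}=\pi_j$ on each of its edges: for $k\to j$ because $x^*_{k,j}>0$, and for $j\to k$ because $\lambda'_kv_{k,j}=\pi'_j$ and $g(k)=g(j)$. Modify $x'$ by moving $\epsilon/\pi_j$ of each item $j$ on the cycle from its successor to its predecessor. Every agent $k$ on the cycle gains and loses value $\epsilon/\lambda_k$. For small $\epsilon>0$ this is a solution of $Q(\theta)$ that is closer to $x^*$, a contradiction. So $i$ has no incoming edge, which means that $x'_i\le x^*_i$.

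(b) For $u\in[0,S]$ let $c(u)=\min\{C(z'):0\le z'\le x_i^*,\ w\cdot z'=u\}$. This function is convex. Let $z$ be a bundle with $u=w\cdot z\le S$. We must show that $c(u)\le C(z)$. This is clear for $u=0$. For $u=S$ it holds because $x^*_i$ attains $\Psi(w)$.

For $0<u<S$ let $\theta$ be a subgradient of $c$ at $u$. We have $\theta\ge0$ because $c(0)\le c(u)$, and $\theta\le1$ because $u-c(u)\le Y=S-c(S)$. By part (a),
\[
\theta u-c(u)=\max_{0\le z'\le x^*_i}\bigl(\theta w\cdot z'-C(z')\bigr)=\Psi(\theta w)\ \ge\ \theta u-C(z).
\]
Hence $c(u)\le C(z)$. \qed

\section{Proof of Lemma~\ref{lem:choice}}

Let $z$ attain $\Phi_\tau(w)$, and put $u=w\cdot z$. We first show that there is a maximizer $z'\le x_i^*$ with $w\cdot z'\ge\min(a,S)$.

{\em Case 1: $u\ge S$.} We have $C(z)\ge u-Y$ by the definition of $Y$. Since $\ln H$ is concave and $\tau\le Y$,
\[
\frac{H(u)}{H(C(z)+\tau)}\le\frac{H(u)}{H(u-Y+\tau)}\le\frac{H(S)}{H(S-Y+\tau)}=\frac{H(w\cdot x_i^*)}{H(C(x^*_i)+\tau)} .
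\]
So $x^*_i$ is a maximizer.

{\em Case 2: $u<S$.} By Lemma~\ref{lem:inside} we may assume that $z\le x^*_i$. If $u\ge\min(a,S)$, we are done. Otherwise let $z'$ be the point on the segment from $z$ to $x_i^*$ with $w\cdot z'=\min(a,S)$, and put $d=w\cdot z'-u$. The function $w\cdot z-C(z)$ is concave and is maximized at $x^*_i$. So it does not decrease along the segment, and $C(z')\le C(z)+d$. Passing from $z$ to $z'$ multiplies the numerator by exactly $e^{d/a}$. It multiplies the denominator by at most $e^{d/a}$, because $0<(\ln H)'\le1/a$. So $z'$ is a maximizer.

If $S\le a$, the maximizer found has $w\cdot z'=S$. Then $x^*_i$ is a maximizer by Case~1. If $S>a$, let $z_\tau$ be the lexicographically smallest maximizer in the compact set $\{z:0\le z\le x_i^*,\ w\cdot z\ge a\}$. The objective is continuous in $(z,\tau)$, so this choice is Borel measurable in $\tau$. \qed

\section{Proof of Lemma~\ref{lem:local}}

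If one of (a), (b), (c) fails, then for small $\epsilon>0$ the corresponding trade below contradicts NR. In each trade the revenue is unchanged, one agent is indifferent, and the other gains.

(a) Agent~2 buys $\epsilon$ of item $j$ from agent~1 for $\epsilon v_j$. He can afford this, because he pays less than his budget.

(b) Agent~1 gives $\epsilon/q_j$ of item $j$ to agent~2 and receives $\epsilon/q_k$ of item $k$. He gains $\epsilon(r_k-r_j)$.

(c) Agent~1 buys $\epsilon$ of item $k$ from agent~2 for $\epsilon q_k$.

For (d), let $v=\theta q$ with $\theta<1$. Then $x=0$ by (a), and so $p=0$ by IR and NPT. By continuity $U_{b,q}(q)=0$. For an arbitrary report $v$, IC for the true valuation $q$ now gives $q\cdot x-p\le0$. Finally, $p\le b$ by IR. \qed

\section{Proof of Lemma~\ref{lem:spend}}

Write $U=U_{b,q}$ and $Z=Z_b(q,A)$. Since $U$ has a subgradient in $[0,1]^m$ at every point, it is $1$-Lipschitz in each coordinate.

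(a) The first two claims follow from $U(q)=0$ and the Lipschitz property. For the report $q+\epsilon q_A$, Lemma~\ref{lem:local}(d) gives
\[
U(q+\epsilon q_A)=(q\cdot x-p)+\epsilon\,q_A\cdot x\le\epsilon b .
\]
Hence $Z\le b$. Monotonicity in $b$ is inherited from $U_{b,q}$.

(b) We have $U(q)=0$, $U(v^\nu)=\epsilon_\nu Z+o(\epsilon_\nu)$, and $U(q+2\epsilon_\nu q_A)=2\epsilon_\nu Z+o(\epsilon_\nu)$. The bundle $x^\nu$ is a subgradient of $U$ at $v^\nu$. The subgradient inequality for the point $q+2\epsilon_\nu q_A$ gives $q_A\cdot x^\nu\le Z+o(1)$. For the point $q$ it gives $q_A\cdot x^\nu\ge Z-o(1)$. \qed

\section{Proof of Lemma~\ref{lem:transfer}}

Let $\epsilon_\nu\downarrow0$. Choose rational valuations $v^\nu=\hat q+\epsilon_\nu\hat q_A+o(\epsilon_\nu)$ whose ratios $v^\nu_j/\hat q_j$ have the following properties. They are greater than $1$ on $I$ and less than $1$ outside $I$. They are strictly larger on $A$ than anywhere else. They strictly decrease along the ordering of $I\setminus A$. To obtain such valuations, use the ratio $1+\epsilon_\nu$ on $A$, the ratio $1+\epsilon_\nu^2/l$ on the $l$th item of $I\setminus A$, and the ratio $1-\epsilon_\nu^2$ outside $I$, and perturb slightly.

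Let $\hat x,\hat y,\hat p$ be the outcome for $(v^\nu,b,\hat q)$, and let $x,y,p$ be the outcome for $(v^\nu,b,q)$. We suppress their dependence on $\nu$. By Lemma~\ref{lem:spend}(b), $Z_\nu=\hat q_A\cdot\hat x$ tends to $Z$.

We first show that $\hat y$ vanishes on $A$ for all large $\nu$. If it does not, then $\hat p=b$ by Lemma~\ref{lem:local}(c), and $\hat x$ vanishes outside $A$ by Lemma~\ref{lem:local}(b). IR then gives $b\le v^\nu\cdot\hat x=Z_\nu+o(1)$, which is false for large $\nu$ since $Z<b$. From now on let $\nu$ be large. Then $\hat x_j\ge\rho$ for all $j\in A$, and so $Z\ge\rho\,\hat q(A)$.

Next we show that $y=\hat y$. Let $V=V_{v^\nu,b}$. We have $V(\hat q)\ge V(q)$ and $\hat y\cdot\hat q=\hat y\cdot q$. So for every $q'$,
\[
V(q')\ \ge\ V(\hat q)+\hat y\cdot(q'-\hat q)\ \ge\ V(q)+\hat y\cdot(q'-q).
\]
Thus both $\hat y$ and $y$ are subgradients of $V$ at $q$. They coincide because $q$ is regular.

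Outside $A$ the ratios with respect to $q$ and $\hat q$ are the same. So $x$ vanishes outside $I$ by Lemma~\ref{lem:local}(a). Suppose that $x_k>0$ for some $k\in I\setminus A$, and let $J$ be the set of its predecessors in $I\setminus A$. By Lemma~\ref{lem:local}(b), $y=\hat y$ vanishes on $J$, and so $\hat x\ge\rho$ on $J$. Lemma~\ref{lem:local}(d) for the prices $\hat q$ gives $Z_\nu+\rho\,q(J)\le b$. Hence, if $q(J)>(b-Z)/\rho$, then $x_k=0$ for all large $\nu$.

Finally, $y$ does not vanish on $I\setminus A$, since otherwise $q\cdot x\ge\rho\,q(I\setminus A)>b$. So $p=b$ by Lemma~\ref{lem:local}(c). By IC we have $U_{b,q}(v)\ge v\cdot x-b$ for all $v$, with equality for $v=v^\nu$. Since $v^\nu\to\hat q$, any limit point $\bar x$ of the bundles $x$ satisfies (a) and (b). \qed

\section{Proof of Lemma~\ref{lem:ramsey}}

We use the finite form of Ramsey's theorem \cite{Ramsey}: for all $t$, $c$, and $d$ there is a $d'$ such that, whenever the $t$-element subsets of a set of at least $d'$ elements are colored with $c$ colors, some $d$-element subset has all its $t$-element subsets of the same color.

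We proceed in rounds, maintaining a grid vector $q$, a pool $I$, and numbers $t\ge1$ and $s^*$ that satisfy (c). Initially $q=\eta\omega$, $I=M$, $t=t_0$, and $s^*=\delta$. Then $z_B(A,\delta)=B$ for all $A$. Indeed, if $z_B(A,\delta)<B$, then Lemma~\ref{lem:transfer} would give $z_B(A,\delta)\ge\rho t_0\delta\ge B$. So (c) holds initially.

For a $t$-element set $A\subseteq I$ and $0\le l\le t$, let $A_l$ consist of the $l$ smallest elements of $A$. In each round we color $A$ by the set of triples $(s,b,l)\in\cS\times\cB\times\{0,\dots,t\}$ for which $Z_b(q^{A,s},A_l)=b$. We then replace $I$ by a large subset on which the color is constant. Now (a) and (c) hold. If (b) holds as well, we keep $L$ items of $I$ and stop.

Otherwise there is an $s\le s^*$ with $Z_B(q^{A,s},A_t)=B$. Let $l<t$ be the largest index with $Z_B(q^{A,s},A_l)<B$. It exists because $A_0=\emptyset$, and it is the same for all $A$. By Lemma~\ref{lem:spend}(a),
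\begin{equation}\label{eq:prefix}
Z_B(q^{A,s},A_l)\ \ge\ Z_B(q^{A,s},A_{l+1})-2\delta=B-2\delta .
\end{equation}
In particular $l\ge1$. Let $D$ consist of the $t-l$ largest elements of $I$. We replace $(q,I,t,s^*)$ by $(q^{D,s},I\setminus D,l,s)$.

To check (c), let $A'$ be an $l$-element subset of the new pool, and put $A=A'\cup D$. Then $A_l=A'$, and the new vector $q^{A',s}$ equals the old vector $q^{A,s}$. So \eqref{eq:prefix} is exactly (c) for the new data.

Each round that does not stop decreases $t$, so there are at most $t_0$ rounds. Each round uses at most $2^{|\cS||\cB|(t_0+1)}$ colors and then removes at most $t_0$ further items. Applying Ramsey's theorem at most $t_0$ times therefore gives a bound on $m$, independent of the mechanism, above which the pool always has at least $L$ items. \qed

\section{Proof of Lemma~\ref{lem:average}}

Throughout, $s=R/t$. Every $t$-element set $A\subseteq I$ satisfies $R\le q^{A,s}(A)\le2R$ and $\rho\,q(I\setminus A)\ge\rho\eta(L-t_0)>B$. So for a slack pair $(R,b)$, Lemma~\ref{lem:transfer} applies with $\hat q=q^{A,s}$.

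(a) For a slack pair, Lemma~\ref{lem:transfer} gives $\rho R\le z_b(A,s)<b$. For a critical pair, Lemma~\ref{lem:spend}(a) gives $2R\ge z_b(A,s)\ge1-2\delta\ge3/4$. Since $\Delta\le\delta<1/8$, it follows that $R\ge2\Delta$.

(b) The pair $(R,B)$ is slack by Lemma~\ref{lem:ramsey}(b). Let $b$ be the smallest element of $\cB$ above $c$ for which $(R,b)$ is slack, and let $b'$ be its predecessor in $\cB$. Then $(R,b')$ is not slack. By Lemma~\ref{lem:ramsey}(a) and Lemma~\ref{lem:spend}(a), we have $z_b(A,s)\ge z_{b'}(A,s)=b'\ge b-\delta$ for all $A$. So $(R,b)$ is critical.

(c) For a bijection $\phi:\{1,\dots,L\}\to I$ let $A(\phi)=\{\phi(1),\dots,\phi(t)\}$, and order the remaining items as $\phi(t+1),\dots,\phi(L)$. Let $x^\phi$ be the bundle given by Lemma~\ref{lem:transfer} for this set and this ordering. Let $\xi_l$ be the average of $\omega_{\phi(l)}x^\phi_{\phi(l)}$ over all $\phi$, and put
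\[
f=\frac1t\sum_{l\le t}\xi_l\in[0,1+\delta],\qquad T=\eta\sum_{l>t}\xi_l\ge0 .
\]
Apply Lemma~\ref{lem:transfer}(a) with $v=q^{A(\phi),R'/t}$ and average over $\phi$. Since $x^\phi$ vanishes outside $I$, this gives
\[
\Ubar_b(R')\ge fR'+T-b,\quad\text{with equality for }R'=R .
\]
This proves \eqref{eq:tangent} and the first inequality of \eqref{eq:cap}. It remains to bound $T$.

Let $l\le t<l'$, and let $\phi'$ be obtained from $\phi$ by exchanging $j=\phi(l)$ and $k=\phi(l')$. Put $v=q^{A(\phi),s}$ and $v'=q^{A(\phi'),s}$. Lemma~\ref{lem:transfer}(a) gives $v\cdot x^\phi\ge v\cdot x^{\phi'}$ and $v'\cdot x^{\phi'}\ge v'\cdot x^\phi$. Adding these yields the weak monotonicity inequality
\[
0\le(v-v')\cdot(x^\phi-x^{\phi'})=(s-\eta)\bigl(\omega_jx^\phi_j+\omega_kx^{\phi'}_k-\omega_kx^\phi_k-\omega_jx^{\phi'}_j\bigr).
\]
We have $s>\eta$ because $R\ge2\Delta$. Averaging over $\phi$ therefore gives $\xi_l\ge\xi_{l'}$. Hence $\xi_{l'}\le f$ for all $l'>t$.

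Let $z=\min_Az_b(A,s)$. By Lemma~\ref{lem:transfer}(b) we have $\xi_{l'}=0$ whenever $(l'-t-1)\eta>(b-z)/\rho$. So at most $(b-z)/(\rho\eta)+1$ terms of $T$ are non-zero, and
\[
\Ubar_b(R)+b=fR+T\ \le\ f\Bigl(R+\frac{b-z}{\rho}+\eta\Bigr).
\]
Since $z\ge\rho R$ and $\eta\le\delta$, this gives the second inequality of \eqref{eq:cap}. For a critical pair we have $b-z\le2\delta$, and with $f\le2$ we obtain \eqref{eq:critical}. \qed

\end{document}
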